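# A SHORT PROOF OF THE DUBOIS-REYMOND CHARACTERIZATION OF MINIMIZERS FOR AUTONOMOUS PROBLEMS WITH A MONOTONICITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Marcelli characterizes, by a DuBois-Reymond inclusion, the minimizers of $\int_a^b f(v,v')\,dt$ among nondecreasing absolutely continuous functions with given endpoints. The integrand is only assumed to be real-valued, nonnegative and lower semicontinuous, and the infimum is understood to be finite. We give a short, self-contained proof, which uses no auxiliary problem, convexification, Lyapunov theorem, multiplier rule or measurable selection theorem. With the standard selection theorem, the same proof covers Borel integrands.

*2020 Mathematics Subject Classification.* 49K05, 49J52.

*Key words and phrases.* Autonomous Lagrangians, nonconvex problems, DuBois-Reymond condition, time changes.

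## 1. Introduction

This note concerns the one-dimensional problem

$$\text{(P)}\qquad \text{minimize } F(v):=\int_a^b f(v(t),v'(t))\,dt,\quad v\in\Omega,$$

where $\Omega$ is the set of nondecreasing functions $v\in W^{1,1}(a,b)$ with $v(a)=\alpha$ and $v(b)=\beta$. Except in the Appendix, $f:[\alpha,\beta]\times[0,+\infty)\to[0,+\infty)$ is lower semicontinuous. No convexity or growth is assumed. We put $\mu:=\inf_{s\in[\alpha,\beta]}f(s,0)$.

In [9, Theorem 7], Marcelli showed that $v_0\in\Omega$ solves (P) exactly when, for some constant $c\le\mu$,

$$f(v_0,v_0')-c\in v_0'\,\partial f(v_0,v_0')\ \text{ a.e. on }\{v_0'>0\},\qquad f(v_0,0)=c\ \text{ a.e. on }\{v_0'=0\}.$$

Here $\partial f$ is the subdifferential of convex analysis in the second variable. It is tacitly assumed that $\inf F<+\infty$; without this, the necessity fails (see Example 1). Her proof passes, through generalized inverses of the trajectories, to an equivalent Bolza problem (Lemmas 1–3 and Theorem 4 of [9]). It then applies the Euler-Lagrange inclusion for nonconvex integrands from [8, Theorem 3.2], bounds the multiplier, and transfers the result back to (P) (Lemma 5 and Theorems 6, 7 of [9]).

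Related necessary conditions are known for problems without the monotonicity constraint. Ambrosio, Ascenzi and Buttazzo [1] obtained one by reparametrizing time, for integrands convex in the velocity. Nonconvex scalar problems were treated by Cupini, Guidorzi and Marcelli [4] and by Cupini and Marcelli [5]. Bettiol and Mariconda [2], [3] derived a Weierstrass-type inequality like (W) below, in a much wider setting, from the nonsmooth maximum principle.

The argument closest to ours is that of Dal Maso and Frankowska [6, Lemmas 2.3, 2.4, 2.6]. They find the constant $c$ by accelerating a minimizer on one set and slowing it on another. To preserve the total time they rescale the *amplitudes* of the two variations, and this requires convexity. Hence they first prove that minimality survives convexification, by means of the projection, measurable selection and Lyapunov theorems.

Our observation is that one can keep the amplitudes and shrink the *sets*, as is done with needle variations. The intermediate value theorem then balances the time, and the whole convexification step disappears. Moreover, lower semicontinuity allows an explicit choice of the new speeds. The bound $c\le\mu$ comes from inserting a pause, an idea taken from [9]. For the sufficiency we use the classical calibration method of Carathéodory directly on (P), so the Bolza problem is not needed in either direction. We do not revisit the relaxation and existence results of [9].

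Section 2 states two elementary lemmas, Section 3 proves the characterization, and Section 4 proves the lemmas. The Appendix treats Borel integrands.

## 2. Time changes of a trajectory

We write $|E|$ for Lebesgue measure and agree that $0\cdot(\pm\infty)=0$. If $u$ is nondecreasing and absolutely continuous, we set $u'=0$ wherever $u$ has no finite derivative, so that $u'$ is a nonnegative Borel function. For such a function on $[a,b]$, the usual change of variables formula

$$\int_a^b\psi(u(t))\,u'(t)\,dt=\int_{u(a)}^{u(b)}\psi(s)\,ds \tag{1}$$

holds for every Borel $\psi$ with values in $[0,+\infty]$. By subtraction, it also holds for every Borel $\psi$ whose negative part is summable.

Fix $v_0\in\Omega$ and define

$$g(t,\theta):=\theta\,f\Big(v_0(t),\frac{v_0'(t)}{\theta}\Big),\qquad t\in[a,b],\ \theta>0.$$

Thus $F(v_0)=\int_a^b g(t,1)\,dt$. The first lemma computes the cost of dilating time by a factor $\theta(t)$ and spending the remaining time at rest.

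**Lemma 1.** *Let $\theta$ be a measurable function on $[a,b]$ with values in a compact subset of $(0,+\infty)$, and suppose that $h:=\int_a^b(1-\theta(t))\,dt\ge0$. Then for every $s\in[\alpha,\beta]$ there is $v\in\Omega$ with*

$$F(v)=\int_a^b g(t,\theta(t))\,dt+h\,f(s,0). \tag{2}$$

The second lemma chooses favorable factors measurably.

**Lemma 2.** *Let $k\in\mathbb R$, and let $J$ be $(0,1)$ or $(1,+\infty)$. Suppose that the set of those $t$ for which*

$$g(t,\theta)-g(t,1)<k(\theta-1) \tag{3}$$

*has a solution $\theta\in J$ is not null. Then there are a set $E$ of positive measure and a measurable function $\theta$ on $E$, with values in a compact subset of $J$, such that $\theta(t)$ solves (3) for every $t\in E$.*

## 3. Necessary and sufficient conditions for optimality

For $\xi>0$ put, as in [9],

$$f^-(s,\xi):=\sup_{0<z<\xi}\frac{f(s,z)-f(s,\xi)}{z-\xi},\qquad f^+(s,\xi):=\inf_{z>\xi}\frac{f(s,z)-f(s,\xi)}{z-\xi}.$$

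Let $\partial f(s,\xi)$ be the set of real $\eta$ such that $f(s,z)\ge f(s,\xi)+\eta(z-\xi)$ for all $z>0$, that is, such that $f^-(s,\xi)\le\eta\le f^+(s,\xi)$. Finally, set $A:=\{v_0'>0\}$, $B:=\{v_0'=0\}$ and

$$e^\pm(t):=f(v_0(t),v_0'(t))-v_0'(t)\,f^\pm(v_0(t),v_0'(t)),\qquad t\in A.$$

The equivalence of i) and iii) below is Theorem 7 of [9].

**Theorem 3.** *Let $f:[\alpha,\beta]\times[0,+\infty)\to[0,+\infty)$ be lower semicontinuous, with $\inf_\Omega F<+\infty$. For $v_0\in\Omega$ the following are equivalent:*

i) *$v_0$ is a minimizer for* (P);

ii) *there is a real constant $c\le\mu$ such that, for a.e. $t\in[a,b]$,*

$$g(t,\theta)-g(t,1)\ge c(\theta-1)\quad\text{for every }\theta>0; \tag{W}$$

iii) *$\partial f(v_0(t),v_0'(t))\ne\emptyset$ for a.e. $t\in A$, and*

$$\begin{aligned}
&(\mathrm{DBR})_1\ \text{ if }|B|=0:&&\operatorname*{ess\,sup}_A e^+\le\min\{\mu,\ \operatorname*{ess\,inf}_A e^-\};\\
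&(\mathrm{DBR})_2\ \text{ if }|B|>0:&&\operatorname*{ess\,sup}_A e^+\le\mu\le\operatorname*{ess\,inf}_A e^-\ \text{ and }\ f(v_0(t),0)=\mu\text{ a.e. in }B.
\end{aligned}$$

*The finiteness of the infimum is needed only to deduce* ii) *and* iii) *from* i).

*Proof.* We first check that iii) restates ii). Fix $t$ and write $s=v_0(t)$, $\xi=v_0'(t)$. Then (W) reads

$$\theta\,[f(s,\xi/\theta)-c]\ge f(s,\xi)-c\quad\text{for every }\theta>0.$$

For $t\in B$ this says that

$$f(s,0)=c. \tag{4}$$

For $t\in A$, putting $z=\xi/\theta$, it says that

$$\frac{f(s,z)-c}{z}\ \ge\ \frac{f(s,\xi)-c}{\xi}=:\eta\quad\text{for every }z>0. \tag{5}$$

Since $c+\eta z=f(s,\xi)+\eta(z-\xi)$, condition (5) means that $\eta\in\partial f(s,\xi)$. This is the inclusion displayed in the Introduction, and it is equivalent to $e^+(t)\le c\le e^-(t)$.

If $|B|>0$, then (4) and $c\le\mu$ force $c=\mu$, so ii) and iii) agree. If $|B|=0$, then ii) clearly gives iii). Conversely, $(\mathrm{DBR})_1$ gives ii) with $c=\operatorname{ess\,sup}_A e^+$, which is real because it is at most $\mu$ and $e^+>-\infty$ on $A$.

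(*Necessity*). Let $v_0$ be a minimizer, so that $F(v_0)<+\infty$. Put

$$c:=\operatorname*{ess\,sup}_{t\in[a,b]}\ \sup_{0<\theta<1}\frac{g(t,\theta)-g(t,1)}{\theta-1},\qquad d:=\operatorname*{ess\,inf}_{t\in[a,b]}\ \inf_{\theta>1}\frac{g(t,\theta)-g(t,1)}{\theta-1}.$$

These are the best bounds valid outside a null set, so their definition requires no measurability. Since $g$ is real-valued, $c>-\infty$. Hence ii) follows once we show that $c\le\min\{\mu,d\}$.

Suppose not, and fix a real $k$ with $\min\{\mu,d\}<k<c$. Since $k<c$, Lemma 2 applies with $J=(0,1)$. It gives a set $E_1$ of positive measure and a function $\theta_1<1$ solving (3) on $E_1$.

• *First case: $k>\mu$.* Choose $s$ with $f(s,0)<k$. Apply Lemma 1 with $\theta=\theta_1$ on $E_1$ and $\theta=1$ elsewhere. Then $h>0$, and (2) and (3) give

$$F(v)-F(v_0)<-kh+h\,f(s,0)<0,$$

which contradicts the minimality of $v_0$.

• *Second case: $k>d$.* Now Lemma 2 also applies with $J=(1,+\infty)$. It gives a set $E_2$ of positive measure and a function $\theta_2>1$ solving (3) on $E_2$.

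We may assume that $E_1$ and $E_2$ are disjoint. Indeed, take a point dividing $E_1$ into two parts of equal measure. On at least one side of it $E_2$ has positive measure. Keep that part of $E_2$, and the part of $E_1$ on the other side.

We may also assume that

$$\int_{E_1}(1-\theta_1)\,dt=\int_{E_2}(\theta_2-1)\,dt>0.$$

Indeed, both integrals are positive and finite. If the one over $E_i$ is larger, replace $E_i$ by $E_i\cap[a,x]$, with $x$ given by the intermediate value theorem.

Apply Lemma 1 with $\theta=\theta_i$ on $E_i$, $i=1,2$, and $\theta=1$ elsewhere. Then $h=0$, and (2) and (3) give

$$F(v)-F(v_0)<k\int_{E_1\cup E_2}(\theta-1)\,dt=0,$$

again a contradiction.

(*Sufficiency*). Assume ii) and define

$$p(s):=\inf_{z>0}\frac{f(s,z)-c}{z}\in[-\infty,+\infty).$$

The minimum of this quotient over $1/n\le z\le n$ is lower semicontinuous in $s$. Since $p$ is the infimum of these minima, it is a Borel function. We have

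$$f(s,z)\ge c+p(s)z\qquad\text{for all }s\in[\alpha,\beta],\ z\ge0, \tag{6}$$

where the case $z=0$ is the inequality $c\le\mu$. By (4) and (5), equality holds in (6) at $(v_0(t),v_0'(t))$ for a.e. $t$.

In particular $p(v_0)v_0'\ge-c$ a.e., so the negative part of $p$ is summable by (1). We may therefore use (1) with $\psi=p$. For every $v\in\Omega$ it yields

$$F(v)\ \ge\ \int_a^b[c+p(v)v']\,dt\ =\ c(b-a)+\int_\alpha^\beta p(s)\,ds\ =\ \int_a^b[c+p(v_0)v_0']\,dt\ =\ F(v_0).\qquad\square$$

**Example 1.** The assumption $\inf F<+\infty$ cannot be omitted. Take $[a,b]=[\alpha,\beta]=[0,1]$, and let $f(s,z)=(z+z^2)/s$ for $s>0$ and $f(0,z)=0$. This integrand is lower semicontinuous, and (1) gives $F(v)\ge\int_0^1ds/s=+\infty$ for every $v\in\Omega$. So $v_0(t)=t$ attains the infimum. However, $e^+(t)=e^-(t)=-1/t$, and $(\mathrm{DBR})_1$ fails.

## 4. Proofs of lemmas

*Proof of Lemma 1.* We combine the usual reparametrization (see [6, Lemma 2.3]) with a pause. The function $\varphi(t):=a+\int_a^t\theta(r)\,dr$ is an increasing bi-Lipschitz map of $[a,b]$ onto $[a,b-h]$. Hence $u:=v_0\circ\varphi^{-1}$ is nondecreasing and absolutely continuous, and it runs from $\alpha$ to $\beta$. For a.e. $t$, the function $v_0$ is differentiable at $t$ and $\varphi'(t)=\theta(t)$, so that $u'(\varphi(t))=v_0'(t)/\theta(t)$. Formula (1), applied to $\varphi$, gives

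$$\int_a^{b-h}f(u(\tau),u'(\tau))\,d\tau=\int_a^b g(t,\theta(t))\,dt.$$

Choose $\tau_0$ with $u(\tau_0)=s$. Let $v=u$ on $[a,\tau_0]$, $v=s$ on $[\tau_0,\tau_0+h]$, and $v=u(\cdot-h)$ on $[\tau_0+h,b]$. Then $v\in\Omega$ and (2) holds. $\square$

*Proof of Lemma 2.* For $x=(s,z)$ put $\Phi(x,\theta):=\theta\,[f(s,z/\theta)-k]$, a lower semicontinuous function of $(x,\theta)$. With $x(t):=(v_0(t),v_0'(t))$, inequality (3) becomes $\Phi(x(t),\theta)<\Phi(x(t),1)$.

Let $y$ be rational, and let $K\subset J$ be a compact interval with rational endpoints. Define

$$m(x):=\min\{\theta\in K:\ \Phi(x,\theta)\le y\},\qquad\min\emptyset:=+\infty.$$

The minimum exists because the set is compact. For real $r$, the set $\{m\le r\}$ is closed, being the projection of a closed set along the compact factor $K$. So $m$ is a Borel function, and

$$E:=\{t:\ m(x(t))<+\infty,\ \ y<\Phi(x(t),1)\}$$

is a Borel set. On $E$, the function $\theta(t):=m(x(t))$ takes values in $K$ and solves (3).

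As $y$ and $K$ vary, these countably many sets $E$ cover all the points $t$ at which (3) has a solution in $J$. One of them therefore has positive measure. $\square$

## 5. Appendix: Borel integrands

According to [9, Remark 4], the characterization extends to Borel integrands for which $f(\cdot,0)$ is lower semicontinuous. Our proof gives this extension too, with no condition on $f(\cdot,0)$.

Only here do we need the Jankov–von Neumann selection theorem, together with the measurability of analytic sets [7, Theorems 18.1 and 21.10]. We use them in the following form: *if $G\subset\mathbb R^2$ is a Borel set, then its projection $S$ on the first axis is Lebesgue measurable, and $G$ contains the graph of a Lebesgue measurable function on $S$.*

**Theorem 4.** *Theorem 3 remains true for every Borel function $f:[\alpha,\beta]\times[0,+\infty)\to[0,+\infty)$ with $\inf_\Omega F<+\infty$.*

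*Proof.* We never used that the infimum $\mu$ is attained. Lower semicontinuity entered only in Lemma 2 and in the measurability of $p$.

For Lemma 2, apply the quoted result to the Borel set of pairs $(t,\theta)\in[a,b]\times J$ satisfying (3). Then restrict the selection to a set of positive measure on which it stays in a compact subset of $J$.

As for $p$, each set $\{p<y\}$ is the projection of the Borel set $\{(s,z):z>0,\ f(s,z)-c<yz\}$. So $p$ is Lebesgue measurable, and it becomes a Borel function if we redefine it as $-\infty$ on a suitable Borel null set $N$. This preserves (6). It also preserves equality a.e. along $v_0$, because (1), applied to the indicator function of $N$, shows that $v_0'=0$ a.e. on $v_0^{-1}(N)$. The rest of the proof is unchanged. $\square$
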